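\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheoremstyle{ieeerunin}{3pt}{3pt}{\itshape}{}{\itshape}{:}{.5em}{}
\theoremstyle{ieeerunin}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newenvironment{pf}%
  {\par\addvspace{3pt}\noindent\hspace*{\parindent}\textit{Proof:}\ \ignorespaces}%
  {\hfill$\blacksquare$\par\addvspace{3pt}}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Reg}{\mathcal{O}}
\newcommand{\Basin}{\mathcal{B}}

\title{\LARGE No free translation: irreducibility of optimal feedback \\ for generic plants beyond one dimension}
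\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In a scalar double well, the minimum-energy feedback is a fixed decision rule applied to quantities read off the uncontrolled dynamics. This paper asks whether such a separation survives for a generic smooth drift in dimension $n\ge2$. We let the translation stage solve any finite chain of determined linear or semilinear partial differential equations on the state space, compute distance functions, and store the value functions of other tasks. All of these must be smooth, but their boundary data are arbitrary. The equations and the decision stage may be anything definable from arithmetic and the exponential, which includes rectified and sigmoidal networks of any size. We prove that, at almost every state where such a controller agrees with the optimal law of a smooth value function, it is returning either zero or a stored law. For generic fully actuated gradient plants there is exactly one further option, reversing the closed-loop velocity, which gives the known drift-doubling law. We also show that producing $m$ distinct new laws with $l$ inputs takes exactly $m\min\{l,n-1\}$ additional latent variables. The results concern exact optimality and do not rule out approximation.
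\end{abstract}

\section{Introduction}\label{sec:intro}

Cortical populations can represent related problems in a common abstract format~\cite{bernardi,samborska}. This suggests that control might be organized in two layers: one learns a description of the physical situation, and the other applies a reusable decision rule to it. The arrangement is most attractive if the description can be learned without already solving the control problem.

Control theory offers several reasons to hope so. When noise enters through the input channel, a logarithmic transformation makes the Hamilton--Jacobi--Bellman (HJB) equation linear~\cite{fleming}. The optimal law can then be read off the uncontrolled process, and solved tasks combine into new ones~\cite{todorov}. This was recently used to derive rectified controllers at linearized saddles from passive data~\cite{sagodi}. Without noise, value functions still combine by taking minima~\cite{mceneaney}. They can also be approximated by sequences of linear equations~\cite{beard} or from Koopman eigenfunctions~\cite{vaidya}, and special plants have algebraic optimal laws~\cite{ohtsuka}.

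The closest work to ours is that of de Oliveira~\cite{source}, who obtains an exact deterministic separation. A translation of state, input and time, computed from the drift alone, turns every scalar double well into one linear world model. A single rectified decision then reproduces the optimal long-horizon law for reaching the barrier. That paper notes that the translation extends to higher dimensions while its optimality does not, and leaves open the role of the chosen representation. We address the question behind this: \emph{can some better representation of the free dynamics, or of previously solved tasks, make a reusable decision stage exactly optimal?}

We first prove a general obstruction for generic smooth drifts in dimension $n\ge2$ (Theorem~\ref{thm:char}). Consider a finite chain of smooth solutions of determined partial differential equations (PDEs) on the state space. Assume that the equations and the decision stage are \emph{tame}, that is, definable from arithmetic and the exponential. Away from explicit degenerate cases, the decision stage can produce a smooth optimal law only where the optimal trajectories are already characteristics of the chain.

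Our main result (Theorem~\ref{thm:main}) removes this alternative for chains of semilinear equations, distance functions and value functions of other tasks. The decision stage can then only select zero or a stored law. For fully actuated gradient plants it can also reverse the resulting velocity. We deduce that the separation of~\cite{source} fails near the basin boundary of generic fully actuated plants, for every representation built from semilinear equations and distances (Corollary~\ref{cor:barrier}). We also find the exact number of latent variables needed for several distinct tasks (Corollary~\ref{cor:counts}).

These are irreducibility statements, in the sense in which the first Painlev\'e equation cannot be reduced to classical operations~\cite{nishioka}. For ordinary differential equations, Nagloo and Pillay~\cite{nagloo} prove independence of solutions of generic Painlev\'e equations, and DeVilbiss and Freitag~\cite{devilbiss} prove strong minimality of generic equations of large degree. Treating a generic coefficient as an unknown, linearizing, and comparing dimension growth is the strategy of~\cite{devilbiss}. Counting jets to exclude overdetermined systems is also classical, see e.g.~\cite{kruglikov}. The additional difficulty here is that every layer carries arbitrary functions as boundary data, and layers may be related to one another in unknown ways. We handle this by showing that the response of a value function to a change of plant has a pole that no other layer can cancel. We know of no earlier irreducibility theorem of this kind for the HJB equation.

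\section{Theoretical framework}\label{sec:framework}

\subsection{Plants, tasks and optimal laws}

Throughout, $n\ge2$, smooth means $C^\infty$, and ``almost every'' (a.e.) refers to Lebesgue measure. The plant is
\begin{equation}\label{eq:plant}
  \dot x=f(x)+Bu,\qquad x\in\Real^n,\quad u\in\Real^l,
\end{equation}
where $1\le l\le n$ and $B$ consists of the first $l$ columns of the identity. We treat two classes in parallel, each parametrized by a smooth map $g:\Real^n\to\Real^\nu$:
\begin{itemize}
  \item \emph{general plants}: $f=g$, $\nu=n$, and any $l$;
  \item \emph{gradient plants}: $f=-\nabla g$, $\nu=1$, and $l=n$.
\end{itemize}

A task consists of a closed goal set and a price of time $\mu\ge0$. Its value is the infimum of $\int(\frac12|u|^2+\mu)\,\dd t$ over inputs that reach the goal in free time. By dynamic programming, on any open set outside the goal where the value is smooth, it solves
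\begin{equation}\label{eq:hjb}
  f\cdot\nabla V-\tfrac12|B^\top\nabla V|^2+\mu=0 .
\end{equation}
We call \emph{any} smooth solution of \eqref{eq:hjb} on an open set $\Omega$, for any $\mu\ge0$, a \emph{value function}. Its costate, law and velocity are
\[
  p=\nabla V,\qquad u=-B^\top p,\qquad X=f+Bu .
\]
Applying another input $\hat u$ in $\Omega$ wastes cost at the rate $\frac12|\hat u-u|^2$. The \emph{zero law} comes from $V=0$ and $\mu=0$.

Let $\Sigma$ be the set of costates allowed by \eqref{eq:hjb} for given $f(x)$ and $\mu$, and suppose $f_n(x)\ne0$. If $l=n$, then $\Sigma$ is the sphere
\begin{equation}\label{eq:sphere}
  |X|^2=|f|^2+2\mu,\qquad X=f-p .
\end{equation}
If $l<n$, then $X_n=f_n$ and $\Sigma$ is the graph
\begin{equation}\label{eq:parab}
  f_np_n=\tfrac12\textstyle\sum_{i\le l}p_i^2-\sum_{i<n}f_ip_i-\mu .
\end{equation}
In both cases $X\neq0$, and $\Sigma$ is a connected analytic hypersurface that lies in no hyperplane. The corresponding inputs fill a manifold of dimension
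\[
  \kappa:=\min\{l,n-1\}\ge1 .
\]

For gradient plants, if $V$ is a value function then so is $-2g-V$, with velocity $-X$. Applied to the zero law, this gives $u=-2f$, the active branch of the double-or-nothing law in~\cite{source}. We account for this symmetry as follows.

\begin{definition}[Equivalent laws]\label{def:equiv}
Two laws are \emph{equivalent at $x$} if their velocities at $x$ are equal or, in the gradient class only, opposite.
\end{definition}

\subsection{Tame computations}

A set or map is \emph{tame} if it is definable in $(\Real,+,\cdot,<,\exp)$ by a first-order formula with finitely many real parameters. Examples are algebraic functions, logarithms, maxima, and feedforward networks with rectified, sigmoidal or softmax units. Closures, derivatives and pointwise limits in a real parameter of tame objects are tame. A family $(S_y)$ is tame if $\{(y,p):p\in S_y\}$ is. We use the following facts~\cite{wilkie,vddmiller,vdd}.

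\emph{(T1) Countability.} There are countably many formulas, so every tame map belongs to one of countably many tame families $(F_\theta)_{\theta\in\Real^d}$.

\emph{(T2) Cells.} For a given order of the coordinates, every tame set is a finite disjoint union of smooth cells. In a cell, each coordinate is \emph{free} or \emph{bound}. A free coordinate ranges over an open interval determined by the earlier ones. A bound coordinate is a smooth tame function, defined on an open set, of the earlier free ones. Cells are embedded submanifolds, and their dimension is the number of free coordinates.

\emph{(T3) Dimension.} Dimension is preserved by closure and is not increased by tame maps. If the fibers of a tame map $S\to S'$ have dimension at most $k$, then $\dim S\le\dim S'+k$.

In particular, when $f_n\ne0$, every tame $Y\subset\Real^l$ satisfies
\begin{equation}\label{eq:fiber}
  \dim\{p\in\Sigma:-B^\top p\in Y\}\le\dim Y+n-1-\kappa .
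\end{equation}
We also use an elementary fact about smooth functions.

\emph{(D)} If a smooth function vanishes on a measurable set $A$, then all its derivatives vanish a.e.\ on $A$. Indeed, the zeros at which the gradient is nonzero form a hypersurface, which is null, and the argument can be iterated.

\subsection{Representations}

Write $j^rU(x)$ for the list consisting of $x$ and all derivatives of $U$ at $x$ of order at most $r$.

\begin{definition}[Representation]\label{def:rep}
A \emph{representation} on $\Omega$ is a finite, possibly empty, list $W=(W_1,\dots,W_q)$ of smooth vector-valued \emph{layers}. Layer $W_k$ solves on $\Omega$ a system $G_k=0$ with as many equations as $W_k$ has components. Here $G_k$ is a tame function of $j^{s_k}W_k$ and of finitely many derivatives of $g,W_1,\dots,W_{k-1}$, smooth near the points where it is evaluated. The system must be \emph{determined}: for a.e.\ $x$, the polynomial
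\[
  \chi_k(x,\xi):=\det\sum_{|\alpha|=s_k}\frac{\partial G_k}{\partial(\partial^\alpha W_k)}\,\xi^\alpha
\]
is not identically zero in $\xi\in\Real^n$. A vector $X\ne0$ is \emph{characteristic} at $x$ if $X\cdot\xi$ divides some $\chi_k(x,\cdot)$.
\end{definition}

No condition is placed on boundary data, which may depend on the plant and the task in any way. The \emph{features} of $W$ are
\[
  y(x):=j^r(g,W)(x),
\]
for any fixed $r\ge1$. A \emph{decision stage} is a tame map $\Psi$, and it issues the command $\Psi(y(x))$.

\begin{definition}[Elementary representation]\label{def:elem}
A representation is \emph{elementary} if each layer is of one of three kinds:
\begin{enumerate}
  \item \emph{semilinear}: $G_k$ is affine in the derivatives of $W_k$ of order $s_k$, and their coefficients depend only on $x$ and on the jets of $g$ and of earlier layers;
  \item a \emph{distance function}: $|\nabla W_k|^2=1$;
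  \item a \emph{stored task}: $W_k$ is a value function.
\end{enumerate}
A value function is \emph{new at $x$} if its law is equivalent at $x$ neither to the zero law nor to the law of a stored task.
\end{definition}

Semilinear layers include smooth tame formulas ($s_k=0$), antiderivatives, Koopman eigenfunctions, hitting times and Gramians along the free flow, and committors at any positive noise level. They also include the cost-to-go of any smooth feedback computed from earlier layers whose closed loop is a.e.\ nonzero. The signed distance to a smooth barrier, which generalizes the coordinate used in~\cite{source}, is a layer of the second kind near that barrier.

\section{The irreducibility problem}\label{sec:irred}

Equation \eqref{eq:hjb} confines the costate to a hypersurface. This section determines when features can confine it further. We show that, for a generic plant, any such extra relation must survive infinitesimal changes of the plant, and then test whether it can.

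\subsection{Generic plants}

Give $C^\infty(\Real^n,\Real^\nu)$ the topology of uniform convergence of all derivatives on compact sets. A Borel subset is \emph{shy} if some compactly supported probability measure gives mass zero to all its translates. Shy sets have empty interior, and countable unions of shy sets are shy~\cite{hunt}.

\begin{lemma}[Counting variations]\label{lem:generic}
Outside a meagre and shy set, every $g$ has the following property. Let $U$ be any smooth map near $x_0$, and let $F$ be a tame map that is smooth near $j^r(g,U)(x_0)$. Suppose that $F(j^r(g,U))$ vanishes to infinite order at $x_0$, and let $\mathcal L$ be its linearization with respect to $(g,U)$. For $N\ge r$, let $E_N$ be the space of polynomial pairs $(\delta g,\delta U)$ of degree at most $N$ with
\[
  \mathcal L(\delta g,\delta U)=O(|x-x_0|^{N-r+1}).
\]
Then $\dim E_N\ge\nu\binom{N+n}{n}-c$, with $c$ independent of $N$.
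\end{lemma}

\begin{pf}
Fix a family $(F_\theta)_{\theta\in\Real^d}$ from (T1), together with $r$ and the number of components of $U$. Fix $N\ge r$ and set $M=\nu\binom{N+n}{n}$. Let $F_\theta^{(N)}$ list the total derivatives of $F_\theta$ of order at most $N-r$, viewed as functions of an $N$-jet $\zeta$ of $(g,U)$. Let $Z$ be the set of pairs $(\theta,\zeta)$ such that $F_\theta$ is $C^{N-r+1}$ near the truncation of $\zeta$ and
\[
  F_\theta^{(N)}(\zeta)=0,\qquad \dim\ker DF_\theta^{(N)}(\zeta)<M-d .
\]
These conditions are first-order, so $Z$ is tame. At a point of a fiber $Z_\theta$, choose a maximal set of components of $F^{(N)}_\theta$ with independent differentials. Their common zero set is locally a $C^1$ manifold of dimension less than $M-d$ that contains $Z_\theta$. By (T3), $\dim Z<M$. The projection $Z'$ of $Z$ to the space $\Real^n\times\Real^M$ of $N$-jets of $g$ is therefore a finite union of smooth manifolds of dimension less than $M$.

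Call $g$ \emph{bad} if $j^Ng(x)\in Z'$ for some $x$. Since $Z'$ is $\sigma$-compact, the bad maps form a countable union of closed sets. Let $w$ range over the $M$-dimensional space of polynomial maps of degree at most $N$. For any $g_0$, the map $(x,w)\mapsto j^N(g_0+w)(x)$ is a diffeomorphism onto $\Real^n\times\Real^M$. Hence the $w$ for which $g_0+w$ is bad form a smooth image of $Z'$, which is null. The bad set is thus shy. It has empty interior, so it is also meagre.

Discard the bad sets for all of the countably many choices above. For any remaining $g$, the kernel at $\zeta=j^N(g,U)(x_0)$ has dimension at least $M-d$. The space $E_N$ is the part of this kernel that keeps the base point fixed, so $\dim E_N\ge M-d-n$.
\end{pf}

From now on, a plant is \emph{generic} if $g$ has the property in Lemma~\ref{lem:generic}. The exceptional set is fixed once for each $n$ and each class. Tasks, representations and decision stages may therefore be chosen \emph{after} the plant. Since hyperbolic equilibria persist under perturbation, every plant with two hyperbolic sinks is a limit of generic plants with two such sinks.

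\subsection{Linearized relations}

Take $x_0$ as the origin, and replace smooth coefficients by their Taylor series. Let $\mathbb A=\Real[[x]]$, let $\mathbb F$ be its field of fractions, and let $\Dop$ be the ring of linear differential operators with coefficients in $\mathbb A$. A nonzero scalar equation leaves only as much freedom as functions of $n-1$ variables, in the following sense.

\begin{lemma}[One scalar equation]\label{lem:scalar}
Fix $0\ne\Lambda\in\Dop$ and an integer $c$. The polynomials $w$ of degree at most $N$ with $\Lambda w=O(|x|^{N-c})$ form a space of dimension $O(N^{n-1})$.
\end{lemma}

\begin{pf}
Write $\Lambda x^\alpha=\sum_\gamma b_\gamma(\alpha)x^{\alpha+\gamma}$. The entries of $\gamma\in\mathbb Z^n$ are bounded below, and the $b_\gamma$ are polynomials, not all zero. Order exponents by total degree and then lexicographically, and let $\gamma$ be the least one with $b_\gamma\neq0$.

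If $\alpha$ is the least exponent in $w$, then the coefficient of $x^{\alpha+\gamma}$ in $\Lambda w$ is $w_\alpha b_\gamma(\alpha)$. So either $b_\gamma(\alpha)=0$ or $|\alpha|\ge N-c-\sum_i\gamma_i$. Only $O(N^{n-1})$ exponents with $|\alpha|\le N$ satisfy either condition. Finally, the dimension of a space of polynomials is the number of least exponents of its nonzero elements.
\end{pf}

To invert operators we use the standard calculus of formal symbols, see e.g.~\cite{bjork}. Let $\Sym$ consist of the formal sums $\sum_{j\le s}a_j$, where $s\in\mathbb Z$ and $a_j\in\mathbb F(\xi)$ is homogeneous of degree $j$ in $\xi$. The product
\begin{equation}\label{eq:leibniz}
  a\circ b=\sum_\alpha\frac1{\alpha!}\,\partial_\xi^\alpha a\;\partial_x^\alpha b
\end{equation}
makes $\Sym$ an associative ring in which leading terms multiply. It contains $\Dop$, with $\partial$ written as $\xi$.

Let $L$ be a square matrix over $\Sym$ of degree at most $s$, whose part $\sigma$ of degree $s$ has nonzero determinant. Then $L\circ\sigma^{-1}=I-J$, where $J$ has negative degree, so
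\begin{equation}\label{eq:neumann}
  L^{-1}=\sigma^{-1}\circ(I+J+J\circ J+\cdots)
\end{equation}
is a right inverse. A left inverse is built in the same way, and the two coincide. In particular, $\Sym$ is a skew field.

The ring $\Dop$ is a Noetherian domain, because its graded ring is $\mathbb A[\xi]$. It therefore has a skew field of left fractions, in which any finite set has a common denominator~\cite[Ch.~2]{mcconnell}. This skew field embeds in $\Sym$. A matrix over $\Dop$ that is invertible over $\Sym$ has trivial kernel, so it is already invertible over the fractions.

\begin{proposition}[No hidden constraints]\label{prop:hidden}
Let the plant be generic, and let $U$ be smooth near $x_0$. Let $G$ and $R$ be tame functions of $j^r(g,U)$, smooth near its value at $x_0$, where $G$ has as many components as $U$ and $R$ is scalar. Suppose both vanish to infinite order at $x_0$ along $(g,U)$, and write their linearizations as
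\[
  \delta G=L\,\delta U+C\,\delta g,\qquad \delta R=Q\,\delta U+P\,\delta g .
\]
If $L$ is invertible over $\Sym$, then $P=QL^{-1}C$. If $U$ and $G$ are absent, then $P=0$.
\end{proposition}

\begin{pf}
Suppose the row $T=P-QL^{-1}C$ has a nonzero entry, say the first. Choose $0\neq\Lambda\in\Dop$ such that $\Lambda L^{-1}$ and $\Lambda QL^{-1}$ have entries in $\Dop$. We then have the identities
\begin{align*}
  \Lambda\,\delta U+(\Lambda L^{-1}C)\,\delta g&=(\Lambda L^{-1})\,\delta G,\\
  (\Lambda T)\,\delta g&=\Lambda\,\delta R-(\Lambda QL^{-1})\,\delta G,
\end{align*}
which involve only differential operators. On the space $E_N$ associated with $F=(G,R)$, both right-hand sides are $O(|x|^{N-c})$ for a fixed $c$.

Restrict to the subspace of $E_N$ where $\delta g_2=\dots=\delta g_\nu=0$. By the second identity and Lemma~\ref{lem:scalar}, $\delta g_1$ ranges over a space of dimension $O(N^{n-1})$. When also $\delta g_1=0$, the first identity gives the same bound for each component of $\delta U$. Hence
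\[
  \dim E_N\le(\nu-1)\tbinom{N+n}{n}+O(N^{n-1}),
\]
which contradicts Lemma~\ref{lem:generic} for large $N$. If $U$ is absent, the same argument applies with $T=P$ and $\Lambda=1$.
\end{pf}

One consequence will be used repeatedly.

\emph{(P)} For a generic plant, a nonzero polynomial in $g$ and its derivatives is nonzero at a.e.\ $x$.

To see this, take a counterexample of least degree, vanishing on a set $A$ of positive measure. By (D) and Proposition~\ref{prop:hidden}, all its partial derivatives with respect to the jet variables vanish a.e.\ on $A$, which contradicts minimality. In particular, a.e.,
\begin{equation}\label{eq:nondeg}
  f_n\ne0,\qquad \partial_1f_n\ne0,\qquad Df^\top f\ne0 .
\end{equation}
Whenever we define a set $S_y$ below, it is understood to be empty at features $y$ that violate \eqref{eq:nondeg}.

\subsection{The characteristic obstruction}

The next result does not depend on the form of the cost or of the actuation, so we state it for a general first-order equation.

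\begin{theorem}[Relations require shared characteristics]\label{thm:char}
Let the plant be generic, and let $W$ be a representation on $\Omega$ with features $y$. Let $V$ be a smooth solution on $\Omega$ of
\begin{equation}\label{eq:general}
  f\cdot\nabla V+h(x,V,\nabla V)=0,
\end{equation}
where $h$ is tame and is smooth near the points where it is evaluated. Set $p=\nabla V$ and $X=f+\partial_ph$. Let $A$ be the set of states at which
\begin{enumerate}
  \item $X$ is nonzero and is not characteristic for $W$;
  \item $p\ne0$ (general class) or $p\wedge X\ne0$ (gradient class).
\end{enumerate}
If $(S_y)$ is a tame family of subsets of $\Real^n$ of dimension at most $n-2$, then $p(x)\notin S_{y(x)}$ for a.e.\ $x\in A$.
\end{theorem}

\begin{pf}
Suppose that $p(x)\in S_{y(x)}$ on a subset of $A$ of positive measure. After shrinking this subset and relabeling coordinates, $X_1\ne0$ on it.

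\emph{A smooth relation.} Project each $S_y$ onto the coordinates $p'=(p_2,\dots,p_n)$, and decompose the resulting set of pairs $(y,p')$ into cells, listing $y$ first. One cell contains $(y(x),p'(x))$ for a set of $x$ of positive measure. Its fibers over $y$ have dimension at most $n-2$, so some coordinate $p_j$ with $j\ge2$ is bound. Thus
\[
  R:=p_j-\rho(y,p_2,\dots,p_{j-1})
\]
vanishes on that set of $x$, for a smooth tame $\rho$. By (D), it vanishes to infinite order at some point $x_0$ of the set.

Take $U=(W,V)$, and let $G$ consist of the equations of the layers together with \eqref{eq:general}. The linearizations of these equations and of $R$ at $x_0$ have the form
\begin{gather*}
  L_W\,\delta W+C_W\,\delta g,\qquad L_V\,\delta V+C_V\,\delta g,\\
  Q_W\,\delta W+Q_V\,\delta V+P\,\delta g .
\end{gather*}
Here $L_V=X\cdot\partial+\partial_Vh$ and $Q_V=\partial_j-\sum_{2\le i<j}\rho_{p_i}\partial_i$. Moreover, $C_V=p^\top$ in the general class and $C_V=-p\cdot\partial$ in the gradient class.

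\emph{The representation has no pole.} The linear form $\lambda=X(x)\cdot\xi$ is prime in $\mathbb F[\xi]$. Let $\Reg\subset\Sym$ consist of the symbols in which every term can be written with a denominator not divisible by $\lambda$. This property is preserved by sums, products, $\partial_x$ and $\partial_\xi$. By \eqref{eq:leibniz}, $\Reg$ is a subring, and it contains $\Dop$.

If $\lambda$ divides a polynomial with coefficients in $\mathbb A$, then $X(x_0)\cdot\xi$ divides the value of that polynomial at $x_0$. This follows by substituting $\xi_1=-\sum_{i\ge2}X_i\xi_i/X_1$, because $X_1$ is a unit of $\mathbb A$. Condition 1) therefore shows that $\lambda$ divides no $\chi_k$.

The matrix $L_W$ is block triangular. The leading part of its $k$th diagonal block has determinant $\chi_k$, so the inverse of that part has entries in $\Reg$. By \eqref{eq:neumann}, each diagonal block is invertible over $\Reg$. Hence so is $L_W$.

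\emph{The value function has a pole.} The operator $L_V$ is nonzero and thus invertible in $\Sym$. Proposition~\ref{prop:hidden} gives
\begin{equation}\label{eq:pole}
  Q_VL_V^{-1}C_V=P-Q_WL_W^{-1}C_W ,
\end{equation}
and the right-hand side has entries in $\Reg$. On the left, some entry has leading term
\[
  \sigma_Q\,\sigma_C/\lambda .
\]
Here $\sigma_Q$ is a nonzero linear form in $\xi_2,\dots,\xi_n$, so it is not divisible by $\lambda$. In the general class we choose the entry so that $\sigma_C$ is a component of $p$ that is nonzero at $x_0$. In the gradient class $\sigma_C=-p\cdot\xi$. By condition 2), $\lambda$ does not divide $\sigma_C$ in either case. This entry is therefore not in $\Reg$, which contradicts \eqref{eq:pole}.
\end{pf}

The pole has a simple meaning. A change of the drift affects the value by accumulating along optimal trajectories. A representation can reproduce this effect only if it also transports information along those trajectories.

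\section{Translation and decision}\label{sec:layers}

Theorem~\ref{thm:char} leaves open that a well-designed layer might have the optimal trajectories as characteristics. This section shows that elementary layers cannot achieve this for a new task, and draws the consequences.

\subsection{The decision stage can only select}

We start with stored tasks.

\begin{lemma}[Parallel velocities]\label{lem:parallel}
Let $V$ and $\tilde V$ be value functions of a generic plant on $\Omega$. At a.e.\ state where their velocities are parallel, their laws are equivalent.
\end{lemma}

\begin{pf}
We work where \eqref{eq:nondeg} holds. If $l<n$, both velocities have last component $f_n\ne0$, so parallel velocities are equal.

Let $l=n$, and suppose that $\tilde X=cX$, with inequivalent laws, on a set $A$ of positive measure. By \eqref{eq:sphere}, after shrinking $A$ we may take $c$ to be the smooth function
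\[
  c=\pm\bigl((|f|^2+2\tilde\mu)/(|f|^2+2\mu)\bigr)^{1/2}
\]
with a fixed sign. Identify vector fields with one-forms. Both velocities differ from $f$ by gradients, so $\dd X=\dd\tilde X=\dd f$. By (D),
\begin{equation}\label{eq:curl}
  \dd c\wedge X=(1-c)\,\dd f\quad\text{a.e.\ on }A .
\end{equation}

If $\mu=\tilde\mu$, inequivalence forces $c=-1$ and the general class. Then $\dd f=0$ a.e.\ on $A$, which contradicts (P).

If $\mu\ne\tilde\mu$, we may assume by symmetry that $\mu>0$, so that $p\ne0$. Now $\dd c$ is a nonzero multiple of $Df^\top f$. Hence \eqref{eq:curl} confines $X$ to an affine line, and $p$ to at most two points of $\Sigma$ that depend tamely on the jet of $g$. Apply Theorem~\ref{thm:char} with the empty representation. In the general class this is a contradiction. In the gradient class it gives $f\wedge X=p\wedge X=0$ a.e.\ on $A$. Since $\dd f=0$ in that class, \eqref{eq:curl} then yields $(Df^\top f)\wedge f=0$, which contradicts (P) because $n\ge2$.
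\end{pf}

\begin{theorem}[Irreducibility of optimal feedback]\label{thm:main}
Let $n\ge2$ and let the plant be generic in either class. Let $W$ be an elementary representation on $\Omega$ with features $y$, and let $V$ be a value function on $\Omega$.
\begin{enumerate}
  \item For every tame family $(S_y)$ of subsets of $\Real^n$ of dimension at most $n-2$, one has $\nabla V(x)\notin S_{y(x)}$ at a.e.\ state where $V$ is new.
  \item For every tame $\Psi$, at a.e.\ state where $\Psi(y(x))=u(x)$, the law $u$ is equivalent to the zero law or to the law of a stored task.
\end{enumerate}
\end{theorem}

\begin{pf}
Claim 2) follows from claim 1) and \eqref{eq:fiber} with $Y=\{\Psi(y)\}$, because $\kappa\ge1$.

To prove 1), let $A$ be the set where $V$ is new and \eqref{eq:nondeg} holds. On $A$ we have $X\ne0$ and $p\ne0$. In the gradient class, Lemma~\ref{lem:parallel} applied to the zero law also gives $p\wedge X=f\wedge X\neq0$ a.e.\ on $A$. By Theorem~\ref{thm:char}, it remains to show that $X$ is a.e.\ not characteristic on $A$. We argue by induction over the layers. Assume the claim for $W_1,\dots,W_{k-1}$, so that Theorem~\ref{thm:char} applies to these layers a.e.\ on $A$.

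\emph{Stored task.} Here $\chi_k=\tilde X\cdot\xi$, where $\tilde X$ is the stored velocity, and Lemma~\ref{lem:parallel} gives the claim.

\emph{Semilinear layer.} The polynomial $\chi_k$ is a tame function of features $\bar y$ of the \emph{earlier} layers. When it is nonzero, let
\[
  S_{\bar y}=\{p\in\Sigma:\ (f-BB^\top p)\cdot\xi\ \text{ divides }\chi_k\},
\]
and let $S_{\bar y}$ be empty otherwise. A nonzero polynomial has finitely many linear factors up to scale. Each line through the origin contains at most two admissible velocities, by \eqref{eq:sphere} or by $X_n=f_n$. Only finitely many inputs occur, so \eqref{eq:fiber} gives $\dim S_{\bar y}\le n-2$. Theorem~\ref{thm:char} for the earlier layers now gives the claim.

\emph{Distance function.} Here $\chi_k=2e\cdot\xi$, where $e=\nabla W_k$ satisfies $De\,e=\frac12\nabla|e|^2=0$. On the set where $X$ is parallel to $e$, we have $X=(X\cdot e)e$. Differentiating by (D) shows that $DX\,X$ is parallel to $X$ a.e.\ on this set. Differentiating \eqref{eq:hjb} gives $D^2V\,X=-Df^\top p$. Hence, a.e.\ on this set,
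\begin{equation}\label{eq:straight}
  \bigl(Df\,X+BB^\top Df^\top p\bigr)\wedge X=0 .
\end{equation}
For fixed $(f,Df)$ satisfying \eqref{eq:nondeg}, the left-hand side is not identically zero on $\Sigma$. If $l=n$, it equals
\[
  \bigl((Df-Df^\top)X+Df^\top f\bigr)\wedge X,
\]
whose odd part on the sphere \eqref{eq:sphere} is $(Df^\top f)\wedge X\not\equiv0$. If $l<n$, substitute \eqref{eq:parab} into its $(1,n)$ component. The coefficient of $p_1^2$ is then $\frac12\partial_1f_n-\partial_1f_n\ne0$.

Since $\Sigma$ is connected and analytic, \eqref{eq:straight} defines a tame family of subsets of dimension at most $n-2$. Theorem~\ref{thm:char} with the empty representation completes the induction.
\end{pf}

For generic general plants, this excludes a deterministic counterpart of the logarithmic transformation within our framework. No finite chain of determined linear equations on the state space, interleaved with smooth tame operations, yields a nonzero optimal law on a set of positive measure. It also excludes the composition of solved tasks by tame rules, apart from rules that select among them, as the minimum of value functions does.

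\subsection{Barrier crossing}

We now return to the problem of~\cite{source}. In this case no regularity of the barrier or of the value has to be assumed.

\begin{corollary}[No optimal translation from the free dynamics]\label{cor:barrier}
Let $l=n\ge2$ and let the plant be generic in either class. Let $\Basin$ be the basin of an asymptotically stable equilibrium, and let $V$ be the minimum energy ($\mu=0$) needed to reach $\partial\Basin$. Let $O$ be any open neighborhood of a point of $\partial\Basin$ at which $f\ne0$. Let $W$ be a representation on $\Omega=O\cap\Basin$ made of semilinear layers and distance functions, and let $\hat u=\Psi(y)$ be a continuous feedback with $\Psi$ tame. Then $\hat u$ differs from the optimal law $-\nabla V$ on a subset of $\Omega$ of positive measure.
\end{corollary}

\begin{pf}
Moving along segments at unit speed shows that $V$ is locally Lipschitz, and $V=0$ on $\partial\Basin$. To see that $V>0$ on $\Basin$, take a smooth proper Lyapunov function $\Theta\ge0$ on $\Basin$~\cite{wilson}. A path from $x$ to $\partial\Basin$ must cross the compact shell $\Theta(x)+1\le\Theta\le\Theta(x)+2$. In this shell,
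\[
  \dot\Theta\le-c_1+c_2|u|\le c_2^2|u|^2/(4c_1)
\]
for some $c_1,c_2>0$, so the energy of the crossing is bounded away from zero.

Suppose $\hat u=-\nabla V$ a.e.\ on $\Omega$. Then $V$ is $C^1$ there and equality holds everywhere. By (T2), the domain of $\Psi$ is a finite union of cells, on each of which $\Psi$ is the restriction of a smooth map. The preimages of these cells under $y$ are locally closed and cover $\Omega$, so their interiors have dense union. On that union, $V$ is smooth and is therefore a value function. By Theorem~\ref{thm:main} and continuity, at every point of $\Omega$ either $\hat u=0$ or, in the gradient class, $\hat u=-2f$.

Shrink $O$ to a flow box of $f$, and let $\Omega_0$ be a connected component of $O\cap\Basin$. Since $f\ne0$, the same alternative holds throughout $\Omega_0$. So either $V$ is constant there, or the plant is gradient and $V+2g$ is constant there. The boundary of $\Omega_0$ in $O$ is a nonempty union of flow segments contained in $\partial\Basin$, and $V$ vanishes on it. The first case contradicts $V>0$. The second makes $g$ constant along a flow segment, which contradicts $\dot g=-|f|^2<0$.
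\end{pf}

For a barrier coordinate $\varphi$ with $\nabla\varphi\ne0$, the least-norm extension of the layered law of~\cite{source} is
\[
  \hat u=-2a\,[\varphi]_+\frac{\nabla\varphi}{|\nabla\varphi|^2},\qquad a=\frac{f\cdot\nabla\varphi}{\varphi}.
\]
Corollary~\ref{cor:barrier} applies whether $\varphi$ is the signed distance, a Koopman eigenfunction, or the result of finitely many semilinear corrections to either. It also applies if the rectifier is replaced by any other tame decision that gives a continuous feedback. Letting the horizon grow does not help: if a decision stage is tame jointly in the features and the horizon, then its pointwise limit is tame.

\subsection{The size of a representation for several tasks}

The missing information could instead be supplied through extra latent variables, computed by any means. We next count how many are needed.

\begin{theorem}[Distinct tasks do not compress]\label{thm:many}
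Let the plant be generic, let $W$ be an elementary representation on $\Omega$ with features $y$, and let $V_1,\dots,V_m$ be value functions on $\Omega$. Let $A$ be the set of states where all of them are new and their laws $u_1,\dots,u_m$ are pairwise inequivalent. If $(T_y)$ is a tame family of subsets of $(\Real^l)^m$ of dimension less than $m\kappa$, then
\[
  (u_1(x),\dots,u_m(x))\notin\overline{T_{y(x)}}\quad\text{for a.e.\ }x\in A .
\]
\end{theorem}

\begin{pf}
By (T3) we may replace each $T_y$ by its closure. Decompose the family into cells, with coordinates ordered as $y,u_1,\dots,u_m$. In each cell, some block $u_i$ has fewer than $\kappa$ free coordinates. Membership in the cell thus confines $u_i$ to a set of dimension less than $\kappa$ that depends tamely on $(y,u_1,\dots,u_{i-1})$. By \eqref{eq:fiber}, it confines $\nabla V_i$ to a set of dimension at most $n-2$.

This set depends tamely on the features of the elementary representation $(W,V_1,\dots,V_{i-1})$, relative to which $V_i$ is new on $A$. By Theorem~\ref{thm:main}, each cell accounts for a null subset of $A$.
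\end{pf}

\begin{corollary}[Latent size, decision size and world models]\label{cor:counts}
In the setting of Theorem~\ref{thm:many}, each of the following holds for a.e.\ $x\in A$.
\begin{enumerate}
  \item Given a tame $\Psi$ and $K<m\kappa$,
  \[
    \inf_{z\in\Real^K}\bigl|\Psi(y(x),z)-(u_1(x),\dots,u_m(x))\bigr|>0 .
  \]
  For $K=m\kappa$, some tame $\Psi$ attains zero.
  \item The inputs $u_i(x)$ span a space of dimension $\min\{m,l\}$, and the costates $\nabla V_i(x)$ span a space of dimension $\min\{m,n\}$.
  \item Suppose $l=n$. Given tame vector fields $Y_1,\dots,Y_m$ on $\Real^K$ and an integer $k\ge2$ with $m(k-1)\ge K(n+1)$, there are no $z\in\Real^K$ and $M\in\Real^{K\times n}$ of rank $k$ with $MX_i(x)\in\Real\,Y_i(z)$ for all $i$.
\end{enumerate}
\end{corollary}

\begin{pf}
\emph{Proof of 1).} Apply Theorem~\ref{thm:many} to $T_y=\Psi(y,\Real^K)$. For attainment when $l<n$, let $z$ list the inputs. When $l=n$, use $u_i=-f+(|f|^2+2\mu_i)^{1/2}\omega(z_i)$, where $\omega$ is a tame surjection from $\Real^{n-1}$ onto the unit sphere.

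\emph{Proof of 2).} Suppose that $i\le l$ and $u_i$ lies in the span of its predecessors, or that $i\le n$ and $\nabla V_i$ does. In either case $\nabla V_i$ lies in a proper linear subspace that depends tamely on $\nabla V_1,\dots,\nabla V_{i-1}$. Such a subspace meets $\Sigma$ in dimension at most $n-2$. Apply Theorem~\ref{thm:main} with $V_1,\dots,V_{i-1}$ as stored tasks.

\emph{Proof of 3).} Normalize $|M|=1$, so that $(z,M)$ ranges over a set of dimension at most $K(n+1)-1$. For fixed $(z,M)$, each $X_i$ lies in the intersection of its sphere \eqref{eq:sphere} with a subspace of dimension at most $n-k+1$. The possible tuples of inputs therefore form a tame family of dimension at most
\[
  K(n+1)-1+m(n-k)<m(n-1),
\]
and Theorem~\ref{thm:many} applies.
\end{pf}

Claim 1) says that the latent state must be as large as a plain list of the optimal laws, even if it is allowed to depend discontinuously on $x$. By claim 2), an input translation $u=M(x)d$ needs at least $\min\{m,l\}$ decision variables. This holds for arbitrary $M$ and arbitrary decision rules, tame or not.

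Claim 3) concerns a tame world model whose closed loop for task $i$ is $Y_i$. An encoder $\pi$ that sends optimal trajectories to those of the model, with any change of input and clock, must satisfy $D\pi\,X_i\in\Real\,Y_i(\pi)$. If $\pi$ is a submersion onto two or more latent dimensions, then $k=K\ge2$, and this is impossible on any subset of $A$ of positive measure once $m\ge2n+2$.

\subsection{On the scope of the obstruction}

The known exact separations lie just outside the hypotheses. If $n=1$, then $\kappa=0$, and \eqref{eq:sphere} determines the law up to a sign. This gives the formula $u=-f-\sqrt{f^2+2\mu}$ of~\cite{source}. If noise adds $\frac\varepsilon2\Delta V$ to \eqref{eq:hjb} and $l=n$, then $e^{-V/\varepsilon}$ solves a linear equation, so one semilinear layer suffices~\cite{fleming}. Limits of infinitely many layers, as in policy iteration~\cite{beard}, are not covered. Neither are linear equations on the $2n$-dimensional phase space~\cite{vaidya}.

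The scalar world model itself is not the obstacle. Let $V>0$ be a value function with $\mu=0$ and nonvanishing law, and set $\varphi=\sqrt V$. Then \eqref{eq:hjb} becomes
\[
  f\cdot\nabla\varphi=a\varphi,\qquad a=|B^\top\nabla\varphi|^2,
\]
an eikonal equation familiar from the construction of quasimodes at saddles~\cite{bony}. With $u=B^\top\nabla\varphi\,d$ and $\dd s=a\,\dd t$, one finds $\dd\varphi/\dd s=\varphi+d$, and the decision $d=-2\varphi$ returns the optimal law in any dimension. This representation, however, is the solution of the control problem written in another form. Theorem~\ref{thm:main} shows that, for a new task of a generic plant, no elementary representation can replace it.

\section{Conclusions and future work}\label{sec:concl}

This paper examined whether optimal feedback can be assembled from a representation of the free dynamics and a reusable decision rule. For generic smooth plants of dimension at least two, smooth value functions, elementary representations and tame decisions, it can be only in trivial ways. The decision stage returns zero or a stored law, and for fully actuated gradient plants it may also reverse the resulting velocity.

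The reason is that a value function responds to changes of the plant along its own optimal trajectories. Semilinear equations, distance functions and other tasks transport information in different directions. As a result, each new task requires $\min\{l,n-1\}$ further latent variables. This number vanishes for scalar plants, which explains why an exact separation exists there.

Two questions remain open. First, our results do not quantify how fast the loss can decrease as layers are added, and they are compatible with very accurate layered controllers. Second, genericity is taken among all smooth drifts. Linear plants are exceptional, and we have not determined whether irreducibility holds within finite-dimensional nonlinear families, such as polynomial drifts of fixed degree or recurrent networks of fixed size.

\end{document}
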